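# Model-Free Mean Field LQG Social Optimization for Heterogeneous Agents at the Optimal Sample Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Wang and Shen showed that the linear quadratic mean field social optimum with multiplicative noise can be learned from exact moment data when all agents share the same dynamics. This paper removes both restrictions. Each of $N$ agents has its own unknown coefficients, taken from a compact set, and observes $M$ runs of its own system. We assume stabilizability, exact observability, a uniformly convex mean field cost, known initial stabilizers, uniform rank conditions and a second moment bound on the data. The second Riccati equation is replaced by a linear system for $r$ Laguerre coefficients of the mean field, assembled in one round of averaging. The expected per-agent gap to the centralized optimum is $O(1/N+1/M+e^{-cr})$, with no relation required between $M$ and $N$. In the worst case, no method improves the term $1/M$. With exact data and $N$ at least a constant multiple of $1/\varepsilon$, a broadcast of $O(\log^2(1/\varepsilon))$ bits gives gap $\varepsilon$, and this order is also optimal in the worst case.

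## 1 Introduction

In mean field social control, many agents cooperate to minimize the sum of their costs, and they interact only through the population average. Learning matters most when the agents differ, since no single model can then be calibrated for all of them. This paper gives a model-free design for that case.

### 1.1 MFG theory and social optimum

Mean field game (MFG) theory goes back to [2,3]. Its cooperative linear quadratic version was developed in [4], which allows a continuum of agent types under additive noise. Teams with finitely many subpopulations are solved in [5]. For identical agents with multiplicative noise, Wang and Zhang [6] obtained asymptotically optimal decentralized controls from two Riccati equations, and Huang and Yang [7] obtained a finite-horizon gap of order $1/N$ per agent. These works assume known dynamics.

### 1.2 Model-based and model-free numerical methods

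Off-policy integral reinforcement learning was developed for deterministic systems in [8], and data-driven policy iteration for multiplicative noise in [9,10]. Robustness of policy iteration to errors is studied in [11]. For a single discrete-time system, a loss of order $1/M$ from $M$ samples is familiar; see [12] and its references.

The closest work is that of Xu, Wang and Shen [1]. Their Theorems 3.1 and 3.2 show that two data-driven iterations converge to the solutions of the two Riccati equations of [6]. The hypotheses are identical agents, an initial stabilizer, rank conditions and exact expectations. Later papers treat discrete time with coupled dynamics [13], finite populations of identical agents with indefinite weights [14], and the search for a stabilizer of a single system [15]. Learning with heterogeneous agents is considered in [16,17] for noncooperative games with finitely many classes, each containing many identical agents.

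### 1.3 Motivation and contribution

Two obstacles arise when every agent may be different. First, the mean field no longer obeys a closed $n$-dimensional equation. Applying the second iteration of [1] to the stacked means would require at least $Nn(Nn+1)/2$ data rows. Second, when $N$ is large and each agent has few samples, some agents will learn destabilizing gains, and one such agent can make the social cost infinite.

Under (A1)–(A3) and Assumption 3.1 below, we obtain the following results.

1. Theorem 3.1 extends the model-free design to heterogeneous agents and inexact data, with an error bound uniform in $N$. For identical agents it recovers the limits found in [1] (Corollary 3.1).
2. Theorem 3.2 uses $M$ runs per agent, with bounded second moments of the data. The learned policy is admissible for every outcome of the data, and its expected gap is $O(1/N+1/M+e^{-cr})$.
3. Theorem 4.1 shows that the rate $1/M$ is optimal in the worst case, and that policies with constant feedback gains cannot attain it. Theorem 4.2 shows that the length of the broadcast has the optimal worst-case order.

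We know of no earlier guarantee of this kind for heterogeneous social optimization. Several tools are borrowed:

- The local iteration is that of [1], and its perturbation analysis is in the spirit of [11].
- Projecting a linear quadratic problem onto rational bases is how Massoudi, Opmeer and Reis [18] interpret the ADI method.
- Our decay estimate uses the conjugation idea of Combes and Thomas [19].
- Truncated means [20], switching to a safe controller [21] and Assouad's method [22] are also known.

### 1.4 Notations

We write $\operatorname{av}_i a_i=N^{-1}\sum_i a_i$ and $|x|_P^2=x^TPx$. The symbol $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2(0,\infty)$ norm or the operator norm. Tuples of signals carry the norm $\|v\|^2=\operatorname{av}_i\|v_i\|^2$. The space of symmetric $n\times n$ matrices is $\mathbb S^n$.

Positive constants $c,\mathsf C$ depend only on $n,m,Q,R,\Gamma$ and the numbers $c_0,\delta$ defined below. Constants $c_*,\mathsf C_*$ may also depend on $\Theta,\kappa,\lambda,\mathcal D,c_1$. None depends on $N,M,r,k$ or on the composition of the population.

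## 2 Problem Description and Preliminaries

Agent $i$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and unknown type $\theta_i=(A_i,B_i,C_i,D_i)$:

$$dx_i=(A_ix_i+B_iu_i)\,dt+(C_ix_i+D_iu_i)\,dw_i. \tag{1}$$

The $w_i$ are independent scalar Brownian motions. With $x_{(N)}=\operatorname{av}_ix_i$ and known matrices $Q\ge0$, $R>0$, $\Gamma$, the social cost is

$$J_{\rm soc}(u)=\sum_{i=1}^NE\int_0^\infty\big(|x_i-\Gamma x_{(N)}|_Q^2+|u_i|_R^2\big)dt .$$

A control is *admissible* if it is progressively measurable with respect to all initial states and noises, and $E(\|x_i\|^2+\|u_i\|^2)<\infty$ for each $i$. Performance is measured against this centralized class:

$$\operatorname{Gap}(u)=\frac1N\Big(J_{\rm soc}(u)-\inf_{u'}J_{\rm soc}(u')\Big).$$

A gain $K$ is a *stabilizer* if $u=-Kx$ gives $E|x(t)|^2\to0$ for every initial state. A type is *exactly observable* if, under $u=0$, the output $\sqrt Qx$ can vanish identically almost surely only when $x(0)=0$.

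**(A1)** The initial states are independent of each other and of the noises, and $E|x_i(0)|^2\le c_0$. Agent $i$ knows $\xi_i=Ex_i(0)$.

**(A2)** The types lie in a compact set $\Theta$, each of whose elements has a stabilizer and is exactly observable.

We use the following standard facts [23], [1, Remark 2.1]. For each type, the equation

$$A^TP+PA+C^TPC+Q=K^T\Upsilon K,\qquad \Upsilon=R+D^TPD,\quad K=\Upsilon^{-1}(B^TP+D^TPC) \tag{2}$$

has a unique solution $P>0$, and $K$ is a stabilizer. For any stabilizer $K'$, the matrix $A-BK'$ is Hurwitz, and the Lyapunov operator

$$X\mapsto(A-BK')^TX+X(A-BK')+(C-DK')^TX(C-DK')$$

is invertible. At $K'=K$ this operator is the derivative of (2) in $P$. The implicit function theorem therefore makes $P$ continuous on $\Theta$.

Put $\bar A=A-BK$, $\bar C=C-DK$ and $\bar B=B\Upsilon^{-1/2}$. Let $X>0$ solve $\bar A^TX+X\bar A+\bar C^TX\bar C=-I$. By compactness, we can enlarge $c_0\ge1$ and choose $\kappa\ge1$ so that, on $\Theta$,

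$$\|B\|,\|C\|,\|D\|,\|P\|,\|P^{-1}\|,\|X\|\le c_0,\qquad \|e^{\bar At}\|\le c_0e^{-t/c_0},\qquad\|\bar A\|\le\kappa. \tag{3}$$

Use $v_i=\Upsilon_i^{1/2}(u_i+K_ix_i)$ as the new input. The drift in (1) becomes $\bar A_ix_i+\bar B_iv_i$, and Itô's formula with Young's inequality gives

$$\tfrac{d}{dt}E|x_i|_{X_i}^2\le-\tfrac12E|x_i|^2+\mathsf C\,E|v_i|^2. \tag{4}$$

Write $\ell_i(x,v)=|x|_Q^2+|u|_R^2+|C_ix+D_iu|_{P_i}^2$, where $u=\Upsilon_i^{-1/2}v-K_ix$. Equation (2) is equivalent to the identity

$$\ell_i(x,v)+2x^TP_i(\bar A_ix+\bar B_iv)=|v|^2. \tag{5}$$

Define

$$(G_iv_i)(t)=\int_0^te^{\bar A_i(t-s)}\bar B_iv_i(s)\,ds,\qquad f_i(t)=e^{\bar A_it}\xi_i,$$

and let $Gv=\operatorname{av}_iG_iv_i$ and $f=\operatorname{av}_if_i$. Then $G^*p=(G_i^*p)_i$, and $\|G_i\|,\|f_i\|\le\mathsf C$. Finally, set

$$Q_\Gamma=Q-(I-\Gamma)^TQ(I-\Gamma),\qquad H=I-G^*Q_\Gamma G .$$

**(A3)** $H\ge\delta I$ for some $\delta>0$ independent of the population.

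The first case of the next lemma is the setting of [1].

**Lemma 2.1.** *Given (A2), condition (A3) holds in each of the following cases.*

1. *The agents are identical and $(A,\sqrt Q(I-\Gamma))$ is observable.*
2. *$Q>0$ and $(A,\sqrt Q(I-\Gamma))$ is observable for every type in $\Theta$.*
3. *$(I-\Gamma)^TQ(I-\Gamma)\ge\gamma Q$ for some $\gamma\in(0,1]$. In this case $\delta=\gamma$.*

The proof is in Appendix A.

By (A3), the functional $\mathcal F(v)=\|v\|^2-\langle f+Gv,Q_\Gamma(f+Gv)\rangle$ has a unique minimizer $v^*$. It satisfies

$$Hv^*=G^*Q_\Gamma f,\qquad v_i^*=G_i^*Q_\Gamma\bar x^*,\qquad\text{where }\bar x^*=f+Gv^*. \tag{6}$$

In particular, $\|\bar x^*\|\le\mathsf C$ and $\|v_i^*\|\le\mathsf C$ for every $i$.

**Lemma 2.2.** *Under (A1)–(A3), every admissible control satisfies*

$$\operatorname{Gap}(u)\le\mathsf C\big(E\|v-v^*\|^2+1/N\big).$$

*Proof.* Let $c_P=\operatorname{av}_iE|x_i(0)|_{P_i}^2$. Itô's formula and (5) give

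$$J_{\rm soc}(u)/N=c_P+E\|v\|^2-E\langle x_{(N)},Q_\Gamma x_{(N)}\rangle .$$

Variation of constants gives $x_{(N)}=f+Gv+\psi$, where

$$\psi(t)=\operatorname{av}_i\Big[e^{\bar A_it}(x_i(0)-\xi_i)+\int_0^te^{\bar A_i(t-s)}(C_ix_i+D_iu_i)\,dw_i\Big].$$

The summands are centered and mutually orthogonal, even for centralized controls. Put $a^2=E\|v-v^*\|^2$. Then (3) and (4) give $E\|\psi\|^2\le\mathsf C(1+a^2)/N$. Since $E\psi=0$,

$$\frac{J_{\rm soc}(u)}N-c_P-\mathcal F(v^*)=E\langle v-v^*,H(v-v^*)\rangle-2E\langle G(v-v^*),Q_\Gamma\psi\rangle-E\langle\psi,Q_\Gamma\psi\rangle. \tag{7}$$

The right side is at most $\mathsf C(a^2+1/N)$. It is at least $\frac\delta2a^2-\mathsf C(1+a^2)/N$, hence at least $-\mathsf C/N$ once $N$ exceeds a constant. For the remaining $N$, the same lower bound follows from $J_{\rm soc}\ge0$ and $c_P+\mathcal F(v^*)\le\mathsf C$. Apply the upper bound to $u$ and the lower bound to an arbitrary competitor. ∎

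## 3 Model-free Decentralized Control Design

We first reduce (6) to a linear system whose size does not depend on $N$. We then learn its coefficients from local data, and finally treat finitely many runs.

### 3.1 Model-based mean field approximation

Fix any $\lambda>0$ and put $\kappa_\lambda=(\lambda+\kappa)^2/\lambda$. The choice $\lambda=\kappa$ gives $\kappa_\lambda=4\kappa$.

The Laguerre functions $\phi_0,\phi_1,\dots$ form an orthonormal basis of $L^2(0,\infty)$. The Laplace transform of $\phi_j$ is $\sqrt{2\lambda}\,(s-\lambda)^j/(s+\lambda)^{j+1}$. They are generated by the model-independent equations

$$\dot\phi_j=-\lambda\phi_j-2\lambda\sum_{l<j}\phi_l,\qquad\phi_j(0)=\sqrt{2\lambda}.$$

Let $\Pi$ be the projection onto the first $r$ of them, and let $\Pi^\perp=I-\Pi$. We identify a signal in the range of $\Pi$ with its coefficient vector.

For $y=\sum y_j\phi_j$, put $y^\sharp(q)=\sum y_jq^j$. With $s=\lambda(1+q)/(1-q)$, this equals $(s+\lambda)/\sqrt{2\lambda}$ times the Laplace transform of $y$ at $s$. Define

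$$U_i=(\lambda I-\bar A_i)^{-1},\qquad V_i=U_i\bar B_i,\qquad F_i=I-2\lambda U_i .$$

Then

$$f_i^\sharp(q)=\sqrt{2\lambda}\,(I-qF_i)^{-1}U_i\xi_i,\qquad (G_iy)^\sharp=g_i\,y^\sharp,\qquad g_i(q)=(1-q)(I-qF_i)^{-1}V_i. \tag{8}$$

In particular, $\Pi G=\Pi G\Pi$.

The vector $\mathbf f_i=\Pi f_i\in\mathbb R^{rn}$ has blocks $\sqrt{2\lambda}F_i^jU_i\xi_i$ for $0\le j<r$. The matrix $\mathbf G_i=\Pi G_i\Pi$ is lower triangular block Toeplitz, with first block column

$$V_i,\quad (F_i-I)V_i,\quad F_i(F_i-I)V_i,\quad\dots$$

The mean field will be computed from

$$(I-\mathbf W\mathbf Q)\mathbf z=\mathbf f,\qquad\mathbf W=\operatorname{av}_i\mathbf G_i\mathbf G_i^T,\quad\mathbf f=\operatorname{av}_i\mathbf f_i,\quad\mathbf Q=I_r\otimes Q_\Gamma. \tag{9}$$

**Lemma 3.1.** *Under (A1)–(A3), for all $T\ge0$ and $r\ge1$,*

$$\operatorname{av}_i\int_T^\infty|v_i^*|^2dt\le\mathsf Ce^{-cT},\qquad\|\Pi^\perp v^*\|^2+\|\Pi^\perp\bar x^*\|^2\le\mathsf Ce^{-cr/\kappa_\lambda}.$$

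*Proof.* Let $\mathcal M$ be a self-adjoint contraction on scalar signals, applied componentwise. Suppose that

$$f=\mathcal Mf^+,\quad G\mathcal M=\mathcal MG^+,\quad\mathcal MG=G^-\mathcal M,\quad\|f^+\|\le\mathsf C,\quad\|G^\pm-G\|\le\mathsf C\sigma. \tag{10}$$

Take $\sigma$ to be a sufficiently small constant. By (A3), the equation

$$(I-(G^-)^*Q_\Gamma G^+)y=(G^-)^*Q_\Gamma f^+$$

has a solution with $\|y\|\le\mathsf C$. Applying $\mathcal M$ gives $H\mathcal My=G^*Q_\Gamma f$. Hence

$$v^*=\mathcal My,\qquad\bar x^*=\mathcal M(f^++G^+y). \tag{11}$$

First let $\mathcal M$ be multiplication by $e^{-\sigma t}$. Obtain $G^\pm$ by replacing $\bar A_i$ with $\bar A_i\pm\sigma I$, and put $f^+=e^{\sigma t}f$. Then (10) follows from (3), and (11) gives the first estimate.

Next let $\mathcal M\phi_j=\rho^{-j}\phi_j$, with $\rho=1+\sigma/\kappa_\lambda$. Define $G^\pm$ by the symbols $g_i(\rho^{\pm1}q)$, and $f^+$ by $f^\sharp(\rho q)$. The identities in (10) are immediate. To check the bounds, put

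$$\Xi_i(q)=(\lambda I-\bar A_i)+q(\lambda I+\bar A_i)=(1-q)(sI-\bar A_i).$$

Then $f_i^\sharp=\sqrt{2\lambda}\,\Xi_i^{-1}\xi_i$ and $g_i=(1-q)\Xi_i^{-1}\bar B_i$. For $\operatorname{Re}s\ge0$ we have $\|(sI-\bar A_i)^{-1}\|\le c_0^2$ and

$$(s+\lambda)(sI-\bar A_i)^{-1}=I+(\lambda I+\bar A_i)(sI-\bar A_i)^{-1}.$$

Since $s+\lambda=2\lambda/(1-q)$, it follows that

$$\|\Xi_i(q)^{-1}\|\le c_0^2(\lambda+\kappa)/\lambda\qquad(|q|\le1). \tag{12}$$

If $|\rho'-1|\le\sigma/\kappa_\lambda$, then $\Xi_i(\rho'q)=\Xi_i(q)(I+E)$, where $E=(\rho'-1)q\,\Xi_i(q)^{-1}(\lambda I+\bar A_i)$ satisfies $\|E\|\le c_0^2\sigma\le\frac12$. Therefore the rescaled symbols are analytic on the closed disc, and $|f_i^\sharp(\rho'q)|\le2|f_i^\sharp(q)|$. Moreover,

$$g_i(\rho'q)-g_i(q)=\big((I+E)^{-1}-I\big)g_i(q)-(\rho'-1)q(I+E)^{-1}\Xi_i(q)^{-1}\bar B_i$$

has norm at most $\mathsf C\sigma$. Parseval's identity now gives (10). Since $\|\Pi^\perp\mathcal M\|=\rho^{-r}$, the second estimate follows from (11). ∎

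The weight $Q_\Gamma$ can be indefinite, so solvability of (9) is not automatic. The next lemma establishes it for every $r$.

**Lemma 3.2.** *Under (A1)–(A3), $\|(I-\mathbf W\mathbf Q)^{-1}\|\le\mathsf C$ for all $r\ge1$. The solution of (9) and the signals $v_i^r=\mathbf G_i^T\mathbf Q\mathbf z$ satisfy*

$$\|v^r-v^*\|^2+\|\mathbf z-\bar x^*\|^2\le\mathsf Ce^{-cr/\kappa_\lambda}.$$

*Proof.* Let $G_r=\Pi G\Pi$, and let $H_r=I-G_r^*\mathbf QG_r$ on the range of $\Pi$. We show that $H_r\ge cI$.

Take $v=\Pi v$, and let $x_{ij}$ be the Laguerre coefficients of $x_i=G_iv_i$. By (8), $(I-qF_i)x_i^\sharp$ is a polynomial of degree at most $r$. Thus $x_{i,j+1}=F_ix_{ij}$ for $j\ge r$. So $(x_{ij})_{j\ge r}$ is the coefficient sequence of $e^{\bar A_it}\zeta_i$, where $\sqrt{2\lambda}\,U_i\zeta_i=x_{ir}$.

Integrating (5) gives

$$\int_0^\infty\ell_i(x_i,v_i)\,dt=\|v_i\|^2,\qquad\int_0^\infty\ell_i(e^{\bar A_it}\zeta_i,0)\,dt=|\zeta_i|_{P_i}^2.$$

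Apply Parseval's identity to both integrals. This yields

$$\|v_i\|^2\ge\sum_{j<r}|x_{ij}|_Q^2+|\zeta_i|_{P_i}^2.$$

Average over $i$ and use convexity and $Q_\Gamma\le Q$. We obtain $\langle v,H_rv\rangle\ge\operatorname{av}_i|\zeta_i|_{P_i}^2$. On the other hand, (3) and (A3) give

$$\langle v,H_rv\rangle=\langle v,Hv\rangle+\langle\Pi^\perp Gv,Q_\Gamma\Pi^\perp Gv\rangle\ge\delta\|v\|^2-\mathsf C\operatorname{av}_i|\zeta_i|_{P_i}^2.$$

Together these inequalities give $H_r\ge cI$. Since $\mathbf W=G_rG_r^*$, the first claim follows from

$$(I-\mathbf W\mathbf Q)^{-1}=I+G_rH_r^{-1}G_r^*\mathbf Q.$$

By (9), $H_rv^r=G_r^*\mathbf Q\mathbf f$ and $\mathbf z=\mathbf f+G_rv^r$. Projecting (6) gives

$$\Pi\bar x^*=\mathbf f+G_r\Pi v^*,\qquad H_r\Pi v^*=G_r^*\mathbf Q\mathbf f+\Pi G^*Q_\Gamma\Pi^\perp\bar x^*.$$

Hence $\|v^r-\Pi v^*\|+\|\mathbf z-\Pi\bar x^*\|\le\mathsf C\|\Pi^\perp\bar x^*\|$, and Lemma 3.1 completes the proof. ∎

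### 3.2 Gain matrix approximation with unknown dynamics

Write $\chi=(x;u)$. One *run* of an agent's experiment records, on $l$ windows $[t_j,t_j']$, the array

$$\Big(xx^T\big|_{t_j}^{t_j'},\ \int_{t_j}^{t_j'}\chi\chi^Tdt,\ x\big|_{t_j}^{t_j'},\ \int_{t_j}^{t_j'}\chi\,dt\Big)_{j=1}^l. \tag{13}$$

The windows may lie on one trajectory, as in [1], or on separately started trajectories. All learning data are independent of the initial states and noises in (1).

Denote the expectation of (13) by $d=(Z_j,Y_j,a_j,y_j)_j$. Let $\mathcal L_\theta(P')$ be the symmetric matrix of the form $2x^TP'(Ax+Bu)+|Cx+Du|_{P'}^2$. Itô's formula gives

$$\operatorname{tr}(P'Z_j)=\operatorname{tr}(\mathcal L_\theta(P')Y_j)\quad(P'\in\mathbb S^n),\qquad a_j=[A\ \ B]\,y_j. \tag{14}$$

**Assumption 3.1.** Agent $i$ knows a stabilizer $K_i^0$. The triples $(\theta_i,K_i^0,d_i)$ lie in a compact set $\mathcal D$ independent of $N$. For every $(\theta,K^0,d)\in\mathcal D$:

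- $\theta\in\Theta$, the gain $K^0$ stabilizes $\theta$, and (14) holds;
- the $Y_j$ span $\mathbb S^{n+m}$, and the $y_j$ span $\mathbb R^{n+m}$.

**Remark 3.1.** The condition on the $Y_j$ is Assumption 3.1 of [1]. The condition on the $y_j$ follows from Assumption 3.2 of [1], after adding at most $n+m$ windows inside the same record. Indeed, multiplying a linear relation among the components of $E\chi(t)$ by one component of $Ex(t)$ would give a quadratic relation that their assumption excludes.

The rank conditions can be met uniformly on any compact $\Theta$. Choose $\chi_j=(x_j;u_j)$ so that the $\chi_j\chi_j^T$ span $\mathbb S^{n+m}$. Start window $j$ at $x_j$ and hold the input at $u_j$ for a time $t_0$. As $t_0\to0$, we have $Y_j/t_0\to\chi_j\chi_j^T$ and $y_j/t_0\to\chi_j$, uniformly on $\Theta$.

The local step is the iteration of [1]. Given a gain $K'$, solve

$$\operatorname{tr}(P'Z_j)=\operatorname{tr}(\mathcal NY_j),\qquad j=1,\dots,l, \tag{15}$$

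by least squares for $(P',\tilde K,\Lambda)\in\mathbb S^n\times\mathbb R^{m\times n}\times\mathbb S^m$. Here $\mathcal N$ is the symmetric matrix of the form

$$2(u+K'x)^T\tilde Kx+|u|_\Lambda^2-|K'x|_\Lambda^2-|x|_Q^2-|K'x|_R^2.$$

The next gain is $(R+\Lambda)^{-1}\tilde K$. Agent $i$ performs $k$ steps from $K_i^0$, using an estimate $\hat d_i$ of $d_i$. Its outputs are $\hat P_i$, $\hat K_i$ and $\hat\Upsilon_i=R+\Lambda$.

No second iteration is needed. Write $y_j=(y_j^x;y_j^u)$. By (14),

$$y_j^x=U(\lambda y_j^x-a_j)+V\,\Upsilon^{1/2}(y_j^u+Ky_j^x). \tag{16}$$

Solving (16) by least squares, with $\hat d_i,\hat K_i,\hat\Upsilon_i$ inserted, gives $\hat U_i,\hat V_i$. Formula (8) then gives $\hat{\mathbf G}_i,\hat{\mathbf f}_i$. As in [1], no coefficient is known in advance, although the exact data determine $A_i$ and $B_i$.

**Lemma 3.3.** *Under (A1), (A2) and Assumption 3.1, there are $\eta_0>0$ and $k_0$, independent of $N$ and $r$, with the following property. If $|\hat d_i-d_i|\le\eta_0$ and $k\ge k_0$, then all local estimates are well defined. Each of $\hat P_i,\hat K_i,\hat\Upsilon_i,\hat U_i,\hat V_i,\hat{\mathbf G}_i,\hat{\mathbf f}_i$ is within $\mathsf C_*e_i$ of its true value, where*

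$$e_i=|\hat d_i-d_i|+2^{-k}.$$

The proof is in Appendix B.

### 3.3 Mean field state computation with unknown dynamics

> **Algorithm 1: Heterogeneous mean field social control**
>
> **[Local learning]** Agent $i$ performs $k$ steps of (15), solves (16), and forms $\hat{\mathbf G}_i,\hat{\mathbf f}_i$.
>
> **[Averaging]** A coordinator receives $\hat{\mathbf W}=\operatorname{av}_i\hat{\mathbf G}_i\hat{\mathbf G}_i^T$ and $\hat{\mathbf f}=\operatorname{av}_i\hat{\mathbf f}_i$.
>
> **[Mean field]** It solves $(I-\hat{\mathbf W}\mathbf Q)\hat{\mathbf z}=\hat{\mathbf f}$ and broadcasts $\hat{\mathbf z}$, possibly rounded to $\tilde{\mathbf z}$.
>
> **[Output]** Agent $i$ forms the signal $\hat v_i=\hat{\mathbf G}_i^T\mathbf Q\tilde{\mathbf z}$ and applies
> $$u_i(t)=-\hat K_ix_i(t)+\hat\Upsilon_i^{-1/2}\hat v_i(t).\tag{17}$$

There is no communication after time zero. The linear system has size $rn$, however many types are present.

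**Theorem 3.1.** *Suppose (A1)–(A3) and Assumption 3.1 hold. There are $\eta_0>0$ and $k_0$, independent of $N$ and $r$, such that the following holds for all $N,r\ge1$. If $k\ge k_0$ and $\max_i|\hat d_i-d_i|\le\eta_0$, then Algorithm 1 is well defined, (17) is admissible, and*

$$\operatorname{Gap}(u)\le\mathsf C\Big(\frac1N+e^{-cr/\kappa_\lambda}+|\tilde{\mathbf z}-\hat{\mathbf z}|^2\Big)+\mathsf C_*\Big(\operatorname{av}_i|\hat d_i-d_i|^2+4^{-k}\Big).$$

*Proof.* Put $\mathcal E=\|\hat{\mathbf W}-\mathbf W\|+|\hat{\mathbf f}-\mathbf f|$. By Lemma 3.2 and a Neumann series, there is $\eta_1>0$ such that

$$\mathcal E\le\eta_1\quad\Longrightarrow\quad\hat{\mathbf z}\text{ exists and }|\hat{\mathbf z}-\mathbf z|\le\mathsf C\mathcal E. \tag{18}$$

Call agent $i$ *accurate* if $|\hat d_i-d_i|\le\eta_0$. Take $\eta_0$ small and $k_0$ large. By Lemma 3.3, an accurate agent has $\|\hat{\mathbf G}_i\|\le\mathsf C$ and

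$$\|\hat{\mathbf G}_i\hat{\mathbf G}_i^T-\mathbf G_i\mathbf G_i^T\|+|\hat{\mathbf f}_i-\mathbf f_i|\le\mathsf C_*e_i\le\eta_1/2. \tag{19}$$

Let $\Delta=|\tilde{\mathbf z}-\mathbf z|$. For an accurate agent and any broadcast vector,

$$\|\hat v_i-v_i^r\|\le\mathsf C\Delta+\mathsf C_*e_i. \tag{20}$$

Under (17), the transformed input is

$$v_i=\Upsilon_i^{1/2}(K_i-\hat K_i)x_i+\Upsilon_i^{1/2}\hat\Upsilon_i^{-1/2}\hat v_i .$$

Since $e_i$ is small, the feedback error can be absorbed in (4):

$$\tfrac d{dt}E|x_i|_{X_i}^2\le-\tfrac14E|x_i|^2+\mathsf C|\hat v_i|^2. \tag{21}$$

This proves admissibility and $E\|x_i\|^2\le\mathsf C(1+\Delta^2)$. Consequently,

$$E\|v_i-\hat v_i\|^2\le\mathsf C_*e_i^2(1+\Delta^2)\le\mathsf C_*e_i^2+\Delta^2,$$

after decreasing $\eta_0$ and increasing $k_0$ once more. With (20), this gives

$$E\|v_i-v_i^*\|^2+\|\hat v_i-v_i^*\|^2\le\mathsf C\big(\|v_i^r-v_i^*\|^2+\Delta^2\big)+\mathsf C_*e_i^2. \tag{22}$$

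Here all agents are accurate, so (18) and (19) give $\Delta\le|\tilde{\mathbf z}-\hat{\mathbf z}|+\mathsf C_*\operatorname{av}_ie_i$. Average (22) and apply Lemmas 3.2 and 2.2. ∎

For identical agents, the data of one agent can serve all. Lemma 3.3 then yields $P$ and $K$. The other two limits in [1] are the stabilizing solution $S$ of

$$\bar A^TS+S\bar A-S\bar B\bar B^TS-Q_\Gamma=0$$

and the gain $K_s=\Upsilon^{-1}B^TS$.

**Corollary 3.1.** *In Theorem 3.1, let the agents be identical and share one estimate $\hat d_1$, and let $(A,\sqrt Q(I-\Gamma))$ be observable. Let $\hat{\mathbf O}$ have blocks $\sqrt{2\lambda}\hat F^j\hat U$, $0\le j<r$. Set*

$$\hat S=-\hat{\mathbf O}^T\mathbf Q(I-\hat{\mathbf W}\mathbf Q)^{-1}\hat{\mathbf O},\qquad\hat K_s=\hat\Upsilon^{-1/2}(\hat U^{-1}\hat V)^T\hat S.$$

*Then $\|\hat S-S\|+\|\hat K_s-K_s\|\le\mathsf C_*(e^{-cr/\kappa_\lambda}+e_1)$.*

*Proof.* Take all $\xi_i=\xi$, with $|\xi|\le1$. By symmetry the $v_i^*$ coincide, and completing the square gives $\mathcal F(v^*)=\xi^TS\xi$. By (6), we also have $\mathcal F(v^*)=-\langle f,Q_\Gamma\bar x^*\rangle$. With exact local quantities, $\hat S$ is symmetric and $\xi^T\hat S\xi=-\langle f,Q_\Gamma\mathbf z\rangle$. Now use Lemmas 3.2 and 3.3 and the identity $U^{-1}V=\bar B$. ∎

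**Corollary 3.2.** *In Theorem 3.1, take $\lambda=\kappa$, exact data and $k$ sufficiently large. If $0<\varepsilon\le\frac12$ and $N\ge\mathsf C/\varepsilon$, then gap at most $\varepsilon$ is achieved with a broadcast of at most $\mathsf C\kappa\log(1/\varepsilon)\log(\kappa/\varepsilon)$ bits.*

*Proof.* Take $r=\lceil\mathsf C\kappa\log(1/\varepsilon)\rceil$. Since $|\hat{\mathbf z}|\le\mathsf C$, it suffices to round its $rn$ entries to accuracy $c\sqrt{\varepsilon/(rn)}$. ∎

### 3.4 Learning from finitely many runs

When $N$ is much larger than $M$, we cannot expect every agent to be accurate. The following safeguards handle this without knowledge of any of the constants above.

> **Algorithm 2: Sampled version, with $h=\log M$ and $k=\lceil\log_2M\rceil$**
>
> **[Data collection]** From $M$ independent copies $d_i^\nu$ of (13), agent $i$ forms
> $$\hat d_i=M^{-1}\sum_\nu d_i^\nu\,1\{|d_i^\nu|\le\sqrt M\}.$$
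>
> **[Local test]** It performs the local step of Algorithm 1. It accepts the result if the step is well defined, $\hat\Upsilon_i>0$, and $\|\hat K_i\|,\|\hat\Upsilon_i^{-1}\|,\|\hat{\mathbf G}_i\|,|\hat{\mathbf f}_i|\le h$. Otherwise it sets $(\hat K_i,\hat\Upsilon_i,\hat{\mathbf G}_i,\hat{\mathbf f}_i)=(K_i^0,R,0,0)$.
>
> **[Mean field]** The coordinator broadcasts $\hat{\mathbf z}$ if its system is nonsingular and $|\hat{\mathbf z}|\le h$. Otherwise it broadcasts $0$.
>
> **[Output]** Agent $i$ applies (17) for $t\le h^2$, and $u_i=-K_i^0x_i$ afterwards.

**Theorem 3.2.** *Suppose (A1)–(A3) and Assumption 3.1 hold, and $E|d_i^\nu|^2\le c_1$ for all $i$. For all $N,r\ge1$ and $M\ge3$, Algorithm 2 returns an admissible control for every outcome of the data, and*

$$E_{\rm data}\operatorname{Gap}(u)\le\mathsf C_*\Big(\frac1N+\frac1M+e^{-cr/\kappa_\lambda}\Big).$$

*In particular, $r=\lceil\log^2M\rceil$ gives an expected gap of at most $\mathsf C_*(1/N+1/M)$.*

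The moment condition holds if the initial states of the experiments have bounded fourth moments and the inputs are $-K_i^0x_i$ plus bounded probing signals. It also holds for the experiment in Remark 3.1.

*Proof.* Until the last step, $E$ denotes expectation with the learning data fixed.

*Step 1: a bound for every outcome.* Up to time $T=h^2$, the feedback gain has norm at most $\mathsf C_*h$, and the feedforward signal has $L^2$ norm at most $\mathsf C_*h^3$. Gronwall's inequality gives $E|x_i(t)|^2\le e^{\mathsf C_*h^4}$ on $[0,T]$. Compactness of $\mathcal D$ makes the stabilizers $K_i^0$ uniformly stabilizing, so

$$E\int_T^\infty(|x_i|^2+|v_i|^2)\,dt\le\mathsf C_*E|x_i(T)|^2. \tag{23}$$

The control is therefore admissible, and

$$E\|v_i-v_i^*\|^2\le e^{\mathsf C_*h^4}. \tag{24}$$

By Lemma 2.2, this proves the theorem for bounded $M$. We may now assume that $M$ is large. Then $k\ge k_0$, and every accurate agent passes the local test.

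*Step 2: the data.* Truncation causes a bias of at most $c_1/\sqrt M$, and the variance of $\hat d_i$ is at most $c_1/M$. The summands are bounded by $\sqrt M$, so Bernstein's inequality applies to each coordinate. Thus

$$E_{\rm data}e_i^2\le\mathsf C_*/M,\qquad\Pr(i\text{ is not accurate})\le p_M:=\mathsf C_*e^{-c_*\sqrt M}. \tag{25}$$

*Step 3: the coordinator.* For an inaccurate agent, the local test bounds the left side of (19) by $\mathsf Ch^2$. Let $\beta$ be the fraction of inaccurate agents. Then

$$\mathcal E\le\min\{\mathsf C_*\operatorname{av}_ie_i,\ \eta_1/2\}+\mathsf Ch^2\beta.$$

Since $E_{\rm data}\beta^2\le E_{\rm data}\beta\le p_M$, we get

$$E_{\rm data}\mathcal E^2\le\mathsf C_*/M,\qquad\Pr(\mathcal E>\eta_1)\le\mathsf C_*h^2p_M.$$

On $\{\mathcal E\le\eta_1\}$, (18) shows that the coordinator's test is passed and $\Delta\le\mathsf C\mathcal E$. Elsewhere $\Delta\le h+\mathsf C$. Hence

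$$E_{\rm data}\Delta^2\le\mathsf C_*/M. \tag{26}$$

*Step 4: accurate agents.* On $[0,T]$ the policy agrees with (17), so (22) bounds the error on that interval. Integrate (21) and split the resulting convolution at $T/2$:

$$E|x_i(T)|^2\le\mathsf C_*\Big(e^{-cT}(1+\|\hat v_i\|^2)+\int_{T/2}^\infty|\hat v_i|^2dt\Big).$$

Write $\hat v_i=v_i^*+(\hat v_i-v_i^*)$, and use (22) and (23). The switched policy then satisfies

$$E\|v_i-v_i^*\|^2\le\mathsf C_*\Big(\|v_i^r-v_i^*\|^2+\Delta^2+e_i^2+e^{-cT}+\int_{T/2}^\infty|v_i^*|^2dt\Big). \tag{27}$$

*Step 5: conclusion.* Use (27) for accurate agents and (24) for the others. Average over the agents and the data. By Lemmas 3.1 and 3.2, (25) and (26), the result is at most

$$\mathsf C_*\big(e^{-cr/\kappa_\lambda}+1/M+e^{-c\log^2M}\big)+p_Me^{\mathsf C_*\log^4M}.$$

The last two terms are $O(1/M)$. Lemma 2.2 completes the proof. ∎

## 4 Examples and Lower Bounds

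### 4.1 Number of runs

Let $n=m=1$, $Q=R=1$ and $\Gamma=0$. Consider

$$dx_i=\big((\vartheta_i-\tfrac12)x_i+u_i\big)dt+x_i\,dw_i,\qquad\vartheta_i\in[0,2],$$

where $x_i(0)=\pm1$ with equal probabilities. This class satisfies (A1)–(A3). It satisfies Assumption 3.1 with $K_i^0=3$ and the experiment of Remark 3.1. The optimal gain is $K(\vartheta)=\vartheta+\sqrt{\vartheta^2+1}$, and

$$\operatorname{Gap}(u)=\operatorname{av}_iE\|u_i+K(\vartheta_i)x_i\|^2.$$

An inadmissible control has infinite cost here.

Suppose each agent can be run for a total learning time $\tau$, with arbitrary resets and inputs. Put $Y_i(t)=\vartheta_it+w_i(t)$, with the learning time preceding deployment. Since $dx_i=(u_i-x_i/2)dt+x_i\,dY_i$, all observations are generated by the $Y_i$.

We therefore allow a *method* to be any nonanticipative function of all the $Y_i$, the initial states and independent randomness. This includes centralized methods and methods that keep learning during deployment.

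**Theorem 4.1.** *For this class, the following hold for every $N\ge1$ and $\tau>0$.*

1. *Every method has worst-case expected gap at least $c/(1+\tau)$, where $c>0$ is absolute.*
2. *Every method that outputs $u_i=-\hat K_ix_i+\varphi_i(t)$, with constant $\hat K_i$ and with $\hat K_i,\varphi_i$ fixed at the end of learning, has worst-case expected gap at least $1/4$.*

For runs of fixed duration, $\tau$ is proportional to $M$. So on this class Theorem 3.2 attains the minimax rate whenever $N\ge M$. Part 2 shows that the final switch in Algorithm 2 cannot simply be dropped.

*Proof.* (1) Put $b=1/(2\sqrt{1+\tau})$, and draw the $\vartheta_i$ independently and uniformly from $\{0,b\}$. Fix $i$ and the other parameters. Let $\mathbb P_0$ and $\mathbb P_b$ be the two laws of the observations up to time $1$ of deployment. Their relative entropy is $b^2(1+\tau)/2$. By Pinsker's inequality, their total variation distance is at most $1/4$.

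Drop the index $i$, and put $L_\vartheta=\int_0^1|u+K(\vartheta)x|^2dt$. Since $K(b)-K(0)\ge b$,

$$b\,\|x\|_{L^2(0,1)}\le\sqrt{L_0}+\sqrt{L_b}.$$

Under $\mathbb P_0$, variation of constants gives

$$x(0)=\Phi(t)^{-1}x(t)-\int_0^t\Phi^{-1}(u+x)\,ds,\qquad\Phi(t)=e^{-2t+w(t)},$$

where $w$ is the deployment noise. With $Z=\sup_{[0,1]}\Phi^{-1}$, this implies $1\le Z(\|x\|_{L^2(0,1)}+\sqrt{L_0})$. Hence $\max(L_0,L_b)\ge b^2/(9Z^2)$.

Choose an absolute constant $z_0$ with $\mathbb P_0(Z\le z_0)\ge3/4$, and let $\gamma=b^2/(9z_0^2)$. Then

$$\mathbb P_0(L_0\ge\gamma)+\mathbb P_b(L_b\ge\gamma)\ge\tfrac34-\tfrac14=\tfrac12.$$

Averaging over the parameters and over $i$ gives an expected gap of at least $\gamma/4$.

(2) Given the data, the variance $V$ of $x_i$ satisfies $\dot V\ge2(\vartheta_i-\hat K_i)V$ and $V(0)=1$. If the expected gap is finite when all $\vartheta_i=2$, then all $\hat K_i>2$ almost surely. The laws of the learning data are equivalent, so this also holds when all $\vartheta_i=0$. In that population, each agent loses at least

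$$(\hat K_i-1)^2\int_0^\infty V\,dt\ge\frac{(\hat K_i-1)^2}{2\hat K_i}\ge\frac14.\qquad∎$$

### 4.2 Length of the broadcast

Identify $\mathbb R^2$ with $\mathbb C$, and write $\mathrm i=\sqrt{-1}$. Fix $\kappa\ge2$ and an integer $p\ge2$. Take $p$ groups of equal size, with frequencies $\omega_j=j\kappa/(2p)$ for $1\le j\le p$. An agent in group $j$ has state $(y,s)\in\mathbb C^2$ and dynamics

$$\dot y=\mathrm i\omega_jy+u,\qquad\dot s=(-1+\mathrm i\omega_j)s,\qquad y(0)=0,\quad s(0)=\zeta_j,\quad|\zeta_j|\le1.$$

Let $Q=I$, $R=I$ and $\Gamma(y,s)=(s,0)$. Then $P=\operatorname{diag}(I,I/2)$ and $v_i=u_i+y_i$. The $y$-block of $Q_\Gamma$ vanishes, so $H=I$. Thus (A1)–(A3) and (3) hold with $c_0=2$, $\delta=1$ and the given $\kappa$.

Consider any deterministic scheme in which an agent knows all coefficients, observes its own state, and receives one of $2^{\mathsf b}$ messages from a fully informed planner. Different agents may receive different messages.

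**Theorem 4.2.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\min(\varepsilon_0,\kappa^{-8})$, let $p=\lfloor\kappa\log(1/\varepsilon)/(48\pi)\rfloor$, and let $N$ be any multiple of $p$. If a scheme has gap at most $\varepsilon$ for all $\zeta$, then*

$$\mathsf b\ge c\,\kappa\log^2(1/\varepsilon).$$

In this range of $\varepsilon$, the bound matches Corollary 3.2 in both $\kappa$ and $\varepsilon$.

*Proof.* There is no noise, so (7) gives $\operatorname{Gap}=\|v-v^*\|^2$. By (6), the optimal signal of group $j$ is

$$v_j^*(t;\zeta)=\frac1p\sum_{l=1}^p\frac{\zeta_l\,e^{(-1+\mathrm i\omega_l)t}}{2+\mathrm i(\omega_j-\omega_l)}.$$

The functions $e^{\mathrm i\omega_lt}$ are orthogonal on $[0,T]$, where $T=4\pi p/\kappa$. The denominators have modulus at most $2\kappa$. Hence

$$\|v_j^*(\cdot;\zeta)-v_j^*(\cdot;\zeta')\|^2\ge a^2|\zeta-\zeta'|^2,\qquad a^2=\frac{Te^{-2T}}{4p^2\kappa^2}\ge\frac{8e^{-3T}}{\kappa^4}.$$

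Draw the $\zeta_l$ independently and uniformly from the unit disc. Some agent $i$, say in group $j$, has mean squared error at most $\varepsilon$. Its squared error is then at most $2\varepsilon$ with probability at least $1/2$.

The signal $v_i$ is determined by $\zeta_j$ and the message. Fix both. The set of $(\zeta_l)_{l\ne j}$ for which this signal has squared error at most $2\varepsilon$ has diameter at most $\sqrt{8\varepsilon}/a$. Its probability is therefore at most $(8\varepsilon/a^2)^{p-1}$.

Our choices give $\kappa^4\le\varepsilon^{-1/2}$ and $e^{3T}\le\varepsilon^{-1/4}$, so $8\varepsilon/a^2\le\varepsilon^{1/4}$. Summing over the messages yields

$$2^{\mathsf b}\,\varepsilon^{(p-1)/4}\ge\tfrac12,$$

which proves the claim for sufficiently small $\varepsilon_0$. ∎

## 5 Conclusion

Identical dynamics and exact expectations are not needed for model-free mean field social optimization. Under the stated assumptions, local policy iteration, one regression and one round of averaging give an expected gap of order $1/N+1/M$. The dependence on $M$, and the broadcast length with exact data, are optimal in the worst case.

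The results still require initial stabilizers and coupling through the cost only. We do not claim optimal dependence on $n$ and $m$, or optimality of the $O(r^2n^2)$ numbers that each agent contributes to the average.

## Appendix A. Proof of Lemma 2.1

Put $x_i=G_iv_i$ and $\bar x=Gv$, and write $\|x\|_Q^2=\int_0^\infty|x|_Q^2dt$. Integrating (5) gives $\|v_i\|^2\ge\|x_i\|_Q^2$. In case 3 we have $Q_\Gamma\le(1-\gamma)Q$, and convexity gives $H\ge\gamma I$.

For the other cases, fix a type, $\omega\in\mathbb R$ and a unit vector $v\in\mathbb C^m$. Let $x=(\mathrm i\omega I-\bar A)^{-1}\bar Bv$ and $u=\Upsilon^{-1/2}v-Kx$. The Hermitian version of (5) gives

$$|v|^2-x^*Q_\Gamma x\ge|(I-\Gamma)x|_Q^2+|u|_R^2.$$

If the right side vanishes, then $u=0$, $Ax=\mathrm i\omega x$ and $\sqrt Q(I-\Gamma)x=0$. Observability forces $x=0$, and then $v=0$, a contradiction.

The left side tends to $1$ uniformly as $|\omega|\to\infty$. By compactness and Plancherel's theorem, there is $\delta_0\in(0,1]$ such that, for all types,

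$$\|v_i\|^2-\langle x_i,Q_\Gamma x_i\rangle\ge\delta_0\|v_i\|^2. \tag{28}$$

In case 1, apply (28) to $\operatorname{av}_iv_i$ and use $\|\operatorname{av}_iv_i\|\le\|v\|$. This gives $H\ge\delta_0I$.

In case 2, choose $\beta\ge0$ with $Q_\Gamma\ge-\beta Q$. Averaging (28) gives

$$\langle v,Hv\rangle\ge\delta_0\|v\|^2-\beta\operatorname{av}_i\|x_i-\bar x\|_Q^2.$$

Also,

$$\langle v,Hv\rangle\ge\operatorname{av}_i\|x_i\|_Q^2-\|\bar x\|_Q^2=\operatorname{av}_i\|x_i-\bar x\|_Q^2.$$

Hence $H\ge\frac{\delta_0}{1+\beta}I$. ∎

## Appendix B. Proof of Lemma 3.3

Let $\mathcal T(K',d)$ denote the gain update in (15). We use the following result from [1, Theorem 3.1 and Appendix A]; see also [24]. Suppose the data are exact, the $Y_j$ span $\mathbb S^{n+m}$, and $K'$ is a stabilizer. Then (15) has full column rank, and its solution is

$$P'=P_{K'},\qquad\tilde K=B^TP_{K'}+D^TP_{K'}C,\qquad\Lambda=D^TP_{K'}D,$$

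where $P_{K'}$ is the cost matrix of $K'$. All subsequent iterates are stabilizers, and they converge to $K$.

Thus $\mathcal T$, $P'$ and $\Lambda$ are smooth functions of $(K',d)$ near every such pair. The smooth map $K'\mapsto P_{K'}$ satisfies $P_{K'}\ge P=P_K$. Its derivative therefore vanishes at $K$, and so does $\partial_{K'}\mathcal T(K,d)$.

Fix a point of $\mathcal D$, with optimal gain $K^\circ$ and data $d^\circ$. Choose closed balls $\mathcal B$ about $K^\circ$ and $\mathcal U$ about $d^\circ$ such that $\mathcal T$ is smooth on $\mathcal B\times\mathcal U$, with

$$\|\partial_{K'}\mathcal T\|\le\tfrac12,\qquad\mathcal T(\mathcal B\times\mathcal U)\subset\mathcal B.$$

The exact iterates at the chosen point enter the interior of $\mathcal B$ after finitely many steps. By continuity, the same holds for all nearby initial gains and data.

For a nearby $(\theta,K^0,d)\in\mathcal D$, the exact iterates converge to the optimal gain $K$ of $\theta$. So $K\in\mathcal B$ and $\mathcal T(K,d)=K$. Once the iterates $K^{(j)}$ computed from a nearby $\hat d$ have entered $\mathcal B$, they satisfy

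$$|K^{(j+1)}-K|\le\tfrac12|K^{(j)}-K|+\mathsf C_*|\hat d-d|.$$

A finite cover of $\mathcal D$ gives uniform $\eta_0$ and $k_0$, and the estimates for $\hat K_i,\hat P_i,\hat\Upsilon_i$.

At the true values, the regressors in (16) are

$$\begin{pmatrix}\lambda I-A&-B\\ \Upsilon^{1/2}K&\Upsilon^{1/2}\end{pmatrix}y_j .$$

This matrix is invertible because $\lambda I-\bar A$ is. The regression therefore has full rank on $\mathcal D$, and its solution is Lipschitz near the compact set of true values. This gives the estimates for $\hat U_i$ and $\hat V_i$.

Finally, (12) bounds $(I-qF_i)^{-1}=\Xi_i(q)^{-1}(\lambda I-\bar A_i)$ by $\mathsf C_*$ on the closed unit disc. By a Neumann series, the estimated symbols in (8) are analytic there and differ from the true ones by at most $\mathsf C_*e_i$. The supremum norm of a symbol bounds both its Toeplitz sections and the $\ell^2$ norm of its coefficients. This gives the estimates for $\hat{\mathbf G}_i$ and $\hat{\mathbf f}_i$, uniformly in $r$. ∎
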